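# Universality and Undecidability of Algebraic Duality in Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic dual of a convex problem admits every linear functional as a multiplier. We determine how complicated this duality is when no constraint qualification is imposed. We consider linear programs with finitely supported variables, whose rows and columns are indexed by Euclidean spaces and whose data are finitely many integer polynomials. Along a fixed family of right-hand sides with primal value zero, the sets on which strong duality holds are exactly the $\Sigma^2_1$ sets. These are the sets defined by the existence of real functions with a first order property. Finite gap functions are classified in the same way. One such program has duality gap $n$ whenever $2^{\aleph_0}=\aleph_n$ with $n$ finite. The construction passes to conic problems with a $\sigma$-compact cone in any infinite dimensional separable Banach space, where no projective constraint qualification is both necessary and sufficient. Equality with the algebraic biconjugate also expresses every $\Sigma^2_1$ condition, even for Borel functions that are polyhedral on all finite dimensional subspaces.

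**Keywords** Algebraic duality · Constraint qualification · Infinite linear program · Continuum hypothesis

**Mathematics Subject Classification (2020)** 90C46 · 90C48 · 52A41 · 03E50

## 1 Preliminaries

Throughout, $Y$ is a real vector space, $Y'$ is the space of all linear functionals on it, and $\mathbb N=\{0,1,\dots\}$. We work in ZFC, the usual set theory with the axiom of choice. For $h:Y\to\overline{\mathbb R}$ put

$$h^\#(\psi):=\sup_{y\in Y}\{\psi(y)-h(y)\},\qquad h^{\#\#}(y):=\sup_{\psi\in Y'}\{\psi(y)-h^\#(\psi)\}.$$

If $h(b)$ is finite, $\partial h(b)$ is the set of $\psi\in Y'$ with $h\ge h(b)+\psi(\cdot-b)$. Otherwise $\partial h(b)$ is empty.

A convex perturbation function $F:X\times Y\to\overline{\mathbb R}$ has the value function $v_F(y):=\inf_xF(x,y)$. The primal value is $v_F(0)$ and the value of the algebraic dual is $v_F^{\#\#}(0)$. When $v_F(0)$ is finite, their difference is the *gap*. *Strong duality* then means zero gap with dual attainment, that is, $\partial v_F(0)\ne\emptyset$. Luc and Volle ([14], Theorem 1) derive it from the condition

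(CQ) $\quad\mathbb R_+\operatorname{dom}v_F$ is a linear subspace of $Y$.

Let $\mathbb R^{[U]}$ be the space of finitely supported functions on a set $U$, with unit vectors $e_u$. Its algebraic dual is $\mathbb R^U$. Given $b\in Y$ and $(a_t,c_t)\in Y\times\mathbb R$, $t\in T$, consider

$$(P_b)\qquad \inf\ \sum_t\lambda_tc_t\quad\text{subject to}\quad \sum_t\lambda_ta_t=b,\ \ \lambda\in\mathbb R_+^{[T]},$$

and denote its value by $v(b)$. Perturbing $b$ gives the algebraic dual

$$(AD_b)\qquad \sup\ \psi(b)\quad\text{subject to}\quad \psi\in Y',\ \ \psi(a_t)\le c_t\ \ (t\in T).$$

Indeed, $v^\#$ is the indicator function of the dual feasible set, so $\sup(AD_b)=v^{\#\#}(b)$.

We call the program *polynomial* if $T=\mathbb R^k$, $Y=\mathbb R^{[\mathbb R^d]}$ and

$$a_t=\sum_{j=1}^mp_j(t)\,e_{g_j(t)},\qquad c_t=c(t),$$

where $p_j$, $c$ and the components of $g_j:\mathbb R^k\to\mathbb R^d$ are polynomials with integer coefficients. Such a program is specified by finitely many integers. Its multipliers are the functions $\psi:\mathbb R^d\to\mathbb R$ such that

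$$\sum_{j=1}^mp_j(t)\,\psi(g_j(t))\le c(t)\quad\text{for all }t\in\mathbb R^k.\tag{1}$$

We also need some terms from logic. A *first order formula* is built from equations and strict inequalities between integer polynomials, using connectives and quantifiers over $\mathbb R$ or $\mathbb N$. The sets defined by such formulas with real parameters are the *projective* sets ([11], Section 37).

A formula is *arithmetical* if all its quantifiers range over $\mathbb N$. It is *analytic* if it uses only $\wedge$, $\vee$, $\exists x\in\mathbb R$, $\exists n\in\mathbb N$ and $\forall n\in\mathbb N$. An arithmetical formula defines a Borel set, and it becomes analytic when its negations are pushed inwards and eliminated.

A *$\Sigma^2_1$ formula* has the form $\exists f_1\dots\exists f_l\ \varphi$. Here the $f_i$ range over all real functions of given numbers of real variables, and $\varphi$ is first order except that the $f_i$ may occur in its terms. A *$\Sigma^2_1$ set* is a set defined by such a formula without parameters. For instance, by Sierpiński's theorem [17], the continuum hypothesis (CH) is equivalent to the $\Sigma^2_1$ sentence

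$$\exists f\ \forall x,y\in\mathbb R\ \exists n\in\mathbb N\ \big(f(x,n)=y\ \vee\ f(y,n)=x\big).$$

Two standard coding facts will be used. First, recursive relations between integers, rationals and finite sequences of these are arithmetical, and quantifiers over such objects count as quantifiers over $\mathbb N$. Second, binary expansions provide a surjection $u\mapsto((u)_n)_{n\in\mathbb N}$ from $\mathbb R$ onto $\mathbb R^{\mathbb N}$ for which the relation $(u)_n=y$ is arithmetical. The terms $(u)_n$ may therefore be used in analytic formulas.

We begin with a simple class of programs. Let $\mathcal E$ be a family of nonempty finite subsets of $U$ containing the singletons, and let $w:\mathcal E\to\mathbb R_+$. The associated *packing program* has $T=\mathcal E$, $a_E=\sum_{u\in E}e_u$ and $c_E=-w(E)$. With $\phi=-\psi$, its dual constraints are

$$\sum_{u\in E}\phi(u)\ge w(E)\quad(E\in\mathcal E).\tag{2}$$

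**Lemma 1** *The value function $v$ of a packing program is proper, sublinear, and polyhedral on every finite dimensional subspace. If (2) has a solution, then $v^{\#\#}=v$ and $\partial v(b)\neq\emptyset$ for all $b\in\operatorname{dom}v$. Otherwise $v^{\#\#}\equiv-\infty$.*

*Proof* Let $b$ be supported in a finite set $V$. Only sets $E\subset V$ can have $\lambda_E>0$ in $(P_b)$. So $(P_b)$ is a finite linear program with bounded feasible set, and it is feasible exactly when $b\ge0$. This proves the first assertion.

Suppose that $\phi_1$ solves (2). Let $\phi_0:V\to\mathbb R$ satisfy the inequalities with $E\subset V$. Both functions are nonnegative. Extend $\phi_0$ by the value $\phi_1(u)+\sum_{u'\in V}\phi_1(u')$ at $u\notin V$. The extension solves (2). Hence $(AD_b)$ has the same objective values as the dual of the finite program, and finite linear programming duality applies.

If (2) has no solution, then $v^\#\equiv+\infty$. □

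*Example 1* Let $U=\mathbb R^2$. Let $\mathcal E$ consist of the singletons, of weight $0$, and the rectangles $\{x,x'\}\times\{y,y'\}$ with $x\ne x'$ and $y\ne y'$, of weight $1/\Delta$, where $\Delta=(x-x')^2+(y-y')^2$. We claim that *(2) is solvable if and only if CH holds*.

Under CH, let $\preceq$ be a well-ordering of $\mathbb R$ with countable initial segments. For each $x$, list $\{y:y\preceq x\}$ without repetition as $y_0,y_1,\dots$. Put $\alpha(x,y_n)=\max_{m<n}(y_n-y_m)^{-2}$ for $n\ge1$, and $\alpha=0$ in all other cases. Set $\phi(x,y)=\alpha(x,y)+\alpha(y,x)$. If $x$ is the $\preceq$-largest of $x,x',y,y'$, then

$$\phi(x,y)+\phi(x,y')\ge(y-y')^{-2}\ge1/\Delta .$$

The other cases are symmetric, so $\phi$ solves (2).

Now suppose that $2^{\aleph_0}\ge\aleph_2$ and that $\phi$ solves (2). Fix $A\subset\mathbb R$ of cardinality $\aleph_1$. There is an integer $N$ such that $A_y:=\{x\in A:\phi(x,y)\le N\}$ is uncountable for at least $\aleph_2$ values of $y$. Given $\varepsilon>0$, each of these sets contains two points at distance less than $\varepsilon$. Since $A$ has only $\aleph_1$ pairs, one pair $x,x'$ serves uncountably many $y$. Two of these, $y$ and $y'$, are at distance less than $\varepsilon$. Then $4N\ge1/(2\varepsilon^2)$, which is false for small $\varepsilon$.

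By Lemma 1, strong duality holds for every feasible $b$ under CH, and for none otherwise. The same value function comes from a polynomial program. With $\delta=(x-x')(y-y')$ and one more variable $s$, its inequality (1) is

$$\delta^2\Delta\,\big[\psi(x,y)+\psi(x',y)+\psi(x,y')+\psi(x',y')\big]+s^2\psi(x,y)\le-\delta^2 .$$

*Remark 1* The two halves of Example 1 adapt classical arguments on countable colorings; see Sierpiński [17], Erdős and Kakutani [7], and, for algebraic hypergraphs, Schmerl [16]. Ben-David et al. [3] used related combinatorics to obtain an undecidable learning problem. That finite dimensional sections do not control convexity in uncountable dimension goes back to Kakutani and Klee [10].

Sufficient conditions for duality in vector spaces are given in [4, 9, 14]. Exact conditions of closedness type are given in [6, 12], but for the algebraic dual the closure involved is defined through all of $Y'$. It is natural to ask for an exact condition that, like (CQ), refers only to the data. We show that there is no projective one, and we identify what algebraic duality can express. Section 2 converts $\Sigma^2_1$ conditions into linear inequalities. Section 3 contains the main theorem, on polynomial programs. Section 4 treats separable Banach spaces, and Section 5 examines when it suffices to test subspaces of bounded dimension.

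## 2 Reduction to Linear Inequalities

In this section $\Phi(z,q)$ is a fixed $\Sigma^2_1$ formula, and

$$S_z:=\{q\in\mathbb Q:\ q\ge0,\ \Phi(z,q)\}\qquad(z\in\mathbb R).$$

We first replace $\Phi$ by a problem with countably many choices at each point. Let $I=\mathbb R^e$ and $B\subset(I\times\mathbb Q)^r$. A *labelling* of $J\subset I$ is a map $\omega:J\to\mathbb Q$. It is *admissible* if no $r$-tuple of points of its graph belongs to $B$. Write $i_z:=(1,z,0,\dots,0)\in I$.

**Lemma 2** *From $\Phi$ one can compute $e$, $r$ and an arithmetical definition of a set $B$ with the following properties.*

a) *Let $q:\mathbb R\to\mathbb Q$. There is an admissible labelling $\omega$ of $I$ with $\omega(i_z)=q(z)$ for all $z$ if and only if $q(z)\in S_z$ for all $z$.*

b) *Every countable $J\subset I$ has an admissible labelling that vanishes at all points $i_z\in J$.*

*Proof* Consider the condition that $q(z)\ge0$ and $\Phi(z,q(z))$ for all $z$. By the axiom of choice, we may give the quantified functions an extra argument $z$ and move their quantifiers to the front. Rewrite quantifiers over $\mathbb N$ using the predicate $x\in\mathbb N$, and pass to prenex form. Replace the existential real quantifiers by Skolem functions, and introduce a universally quantified variable for every subterm.

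The condition now says that there are functions $f_2,\dots,f_l$ such that, with $f_1=q$,

$$\forall x\in\mathbb R^s:\quad \big(f_{\nu(j)}(x^j)=y^j\text{ for all }j\big)\ \Longrightarrow\ \theta(x).\tag{3}$$

Here $s\ge1$, the index $j$ runs through a finite set, $x^j$ is a list of coordinates of $x$, and $y^j$ is a coordinate of $x$. The formula $\theta$ is arithmetical and contains none of the $f_\nu$.

For large $e$, a labelling of $I$ can store any given finite list of $\mathbb Q$-valued functions of real variables. The first coordinate selects the function, and unused coordinates are set to zero. We store $q(z)$ first, then functions $\rho_\nu(u,m)$ and $\delta_\nu(u,y)$ for $\nu\le l$, a function $\eta$ on $\mathbb R^s$, and a constant $\beta$. Here $u$ ranges over the domain of $f_\nu$.

If $\beta\ne0$, we require only that $\eta$ be injective. If $\beta=0$, we impose three rules.

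1. For all positive integers $m,m'$, one has $|\rho_\nu(u,m)-\rho_\nu(u,m')|\le 1/m+1/m'$ and $\rho_1(z,m)=q(z)$.
2. If $\delta_\nu(u,y)=m\ne0$, then $m$ is a positive integer and $|y-\rho_\nu(u,m)|>1/m$.
3. If $\delta_{\nu(j)}(x^j,y^j)=0$ for all $j$, then $\theta(x)$ holds.

Each violation is witnessed by a bounded number of points of the graph, one of which stores $\beta$. For rule 3 we add the point storing $\eta(x)$, so that $x$ can be read from the witness. Repeating points, we give all witnesses the same length $r$. They form an arithmetical set $B$.

Let $\omega$ be an admissible labelling of $I$. There is no injection of $\mathbb R^s$ into $\mathbb Q$, so $\beta=0$. By rule 1 the limits $f_\nu(u):=\lim_m\rho_\nu(u,m)$ exist, $f_1=q$, and $|f_\nu(u)-\rho_\nu(u,m)|\le1/m$. Rule 2 then forces $\delta_\nu(u,f_\nu(u))=0$, and rule 3 gives (3).

Conversely, assume (3) and put $\beta=0$. Choose rationals $\rho_\nu(u,m)$ within $1/m$ of $f_\nu(u)$, with $\rho_1(z,m)=q(z)$. Let $\delta_\nu(u,y)$ be $0$ if $y=f_\nu(u)$, and an integer greater than $2/|y-f_\nu(u)|$ otherwise. Set all remaining labels to $0$. The three rules hold, which proves a).

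For b), take $\beta=1$ and $q=0$, and make $\eta$ injective on the countably many arguments that occur in $J$. □

Linear inequalities have convex solution sets, whereas admissible labellings involve discrete choices. The next lemma bridges the two. Its diagonal argument is of the kind used for Lemma 7 of [14] and Lemma 2.1 of [2].

**Lemma 3** *For every function $\phi:\mathbb R_+^{\mathbb Q}\to\mathbb R$ there are $N\in\mathbb N$ and a nonempty finite set $D\subset\mathbb Q$ with the following property. For each $M\in\mathbb R$, some $H\in\mathbb R_+^{\mathbb Q}$ satisfies $\phi(H)\le N$ and $H\ge M$ outside $D$.*

*Proof* Enumerate $\mathbb Q$ as $q_0,q_1,\dots$, and suppose the assertion is false. For each $N$ there is then $M_N\ge0$ such that $\phi(H)>N$ whenever $H(q_n)\ge M_N$ for all $n>N$. The function $H(q_n):=\max_{N\le n}M_N$ satisfies $\phi(H)>N$ for every $N$, which is impossible. □

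By a *list* we mean a nonempty finite sequence $\ell=((i_1,H_1),\dots,(i_m,H_m))$ in $I\times\mathbb R_+^{\mathbb Q}$. Repetitions are allowed. Its *weight* is

$$w(\ell):=\inf\Big\{\sum_{j=1}^mH_j(\omega(i_j)):\ \omega\text{ is an admissible labelling of }\{i_1,\dots,i_m\}\Big\}.$$

By Lemma 2 b), the weight is finite. For an unknown function $\phi:I\times\mathbb R_+^{\mathbb Q}\to\mathbb R$, consider the linear inequalities

$$\sum_{j=1}^m\phi(i_j,H_j)\ge w(\ell).\tag{4}$$

An admissible labelling $\omega$ of $I$ gives the solution $\phi(i,H)=H(\omega(i))$. In the other direction we have the following.

**Lemma 4** a) *If $\phi$ satisfies (4) for all lists with distinct indices $i_j$, then $I$ has an admissible labelling.*

b) *If $\phi$ satisfies (4) for all lists, then for every pair $(i_*,H_*)$ there is an admissible labelling $\omega$ of $I$ with $H_*(\omega(i_*))\le\phi(i_*,H_*)$.*

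*Proof* For each $i\in I$, apply Lemma 3 to $\phi(i,\cdot)$ to obtain $N_i$ and $D_i$. Fix $(i_*,H_*)$ and put $\alpha=\phi(i_*,H_*)$. Let $J\subset I$ be a finite set containing $i_*$, and put $N=\sum_{i\in J}N_i$. Take $n\in\mathbb N$, with $n=0$ in case a), and set $M=n\alpha+N+1$.

For $i\in J$ choose $G_i\in\mathbb R_+^{\mathbb Q}$ with $\phi(i,G_i)\le N_i$ and $G_i\ge M$ outside $D_i$. Form the list consisting of $n$ copies of $(i_*,H_*)$ and the pairs $(i,G_i)$, $i\in J$. By (4) its weight is less than $M$. So some admissible labelling $\omega$ of $J$ satisfies

$$nH_*(\omega(i_*))+\sum_{i\in J}G_i(\omega(i))<M .$$

All terms are nonnegative, hence $\omega(i)\in D_i$ for every $i\in J$. In case b) we also get $H_*(\omega(i_*))<\alpha+(N+1)/n$ for $n\ge1$. Since $D_{i_*}$ is finite, this gives $H_*(\omega(i_*))\le\alpha$ when $n$ is large.

Now consider, in the compact space $\prod_{i\in I}D_i$, the labellings whose restriction to $J$ is admissible and which, in case b), satisfy $H_*(\omega(i_*))\le\alpha$. They form a nonempty closed set that decreases as $J$ grows. These sets have a common point. It is admissible on $I$, because every violation involves only finitely many indices. □

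It remains to remove logical conditions from systems of inequalities. A *polynomial form* in a finite list $\phi$ of unknown real functions is an expression

$$L(t,\phi)=\sum_jp_j(t)\,\phi_{\nu(j)}(g_j(t))-c(t),$$

where the sum is finite and the data are integer polynomials, as in (1).

**Lemma 5** *Given an analytic formula $R(t)$ and a polynomial form $L(t,\phi)$, one can compute finitely many polynomial forms $L_j(t,t',\phi,\sigma)$, with extra real variables $t'$ and extra unknown functions $\sigma$, such that the following hold.*

a) *If $L_j(t,t',\phi,\sigma)\le0$ for all $j,t,t'$, then $L(t,\phi)\le0$ whenever $R(t)$ holds.*

b) *For every $\phi$ there is $\sigma$ such that $L_j(t,t',\phi,\sigma)\le0$ for all $j$, all $t'$, and all those $t$ at which the implication $R(t)\Rightarrow L(t,\phi)\le0$ is true.*

*Proof* Since $p>0$ means $\exists s\,(ps^2-1=0)$, we may assume that all atomic formulas are equations. We argue by induction on $R$. In each case we replace $R\Rightarrow L\le0$ by inequalities that are unconditional or are conditioned on a proper subformula of $R$. The induction hypothesis is then applied to each conditional inequality, with separate new unknowns. Write $L^+=\max(L(t,\phi),0)$. In the new inequalities, $n$ is a real variable.

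*Equation.* If $R$ is $p(t)=0$, use $L\le p(t)\sigma(t)$. Property a) is clear. For b), put $\sigma=L/p$ where $p\neq0$, and $\sigma=0$ elsewhere.

*Disjunction and real existential quantifier.* For $R_1\vee R_2$, use $R_1\Rightarrow L\le0$ and $R_2\Rightarrow L\le0$. For $\exists s\,R_1(t,s)$, use $R_1(t,s)\Rightarrow L\le0$ with $s$ as an extra variable.

*Conjunction.* For $R_1\wedge R_2$, use

$$R_1\Rightarrow L\le\sigma(t),\qquad R_2\Rightarrow\sigma(t)\le0 .$$

Property a) is clear. For b), put $\sigma(t)=0$ where $R_2$ holds, and $\sigma(t)=L$ elsewhere.

*Existential quantifier over $\mathbb N$.* For $\exists n\in\mathbb N\ R_1(t,n)$, use

$$R_1(t,n)\Rightarrow L\le\sigma(t,n),\qquad\sigma(t,0)\le0,\qquad\sigma(t,n+1)\le\sigma(t,n).$$

The last two inequalities give $\sigma(t,n)\le0$ for $n\in\mathbb N$, hence a). For b), put $\sigma(t,n)=0$ for $n\in\mathbb N$, and $\sigma(t,n)=L^+$ for all other $n$.

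*Universal quantifier over $\mathbb N$.* For $\forall n\in\mathbb N\ R_1(t,n)$, use two new unknowns and the inequalities

$$L\le\sigma(t,0),\qquad R_1(t,n)\Rightarrow\sigma(t,n)\le\sigma(t,n+1),\qquad n\,\sigma(t,n)\le\tau(t).$$

If $R(t)$ holds, they give $L\le\tau(t)/n$ for all positive integers $n$, hence a). For b), put $\sigma(t,\cdot)=0$ and $\tau(t)=0$ where $R(t)$ holds. Elsewhere let $n_0\in\mathbb N$ be least such that $R_1(t,n_0)$ fails. Put $\sigma(t,n)=L^+$ for $n=0,\dots,n_0$, put $\sigma(t,n)=0$ for all other $n$, and put $\tau(t)=n_0L^+$. □

## 3 Programs with Polynomial Data

For a polynomial program with $d\ge2$ we use the right-hand sides

$$b_z:=e_{(1,z,0,\dots,0)},\qquad z\in\mathbb R.$$

**Theorem 1** *Let $\Phi(z,q)$ be a $\Sigma^2_1$ formula, and let $S_z$ be the set of nonnegative rationals $q$ satisfying $\Phi(z,q)$. From $\Phi$ one can compute a polynomial program with the following properties.*

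i) *For every $z$ one has $\min(P_{b_z})=0$. Moreover, the restriction of $v$ to any subspace of at most countable dimension containing $b_z$ has a subgradient at $b_z$.*

ii) *If all the sets $S_z$ are nonempty, then for every $z$*

$$\sup(AD_{b_z})=-\inf S_z,$$

*and the supremum is attained if and only if $S_z$ has a least element.*

iii) *If some $S_z$ is empty, the dual has no feasible point.*

*Proof* We first construct the program. Take $I$ and $B$ from Lemma 2. Let each real number $u$ code a list $\ell_u$ as follows. The length is $1+\lfloor|(u)_0|\rfloor$. The coordinates of the $i_j$ and the values $H_j(q)$ are read from distinct, recursively chosen terms $(u)_n$ with $n\ge1$, taking absolute values for the $H_j(q)$. Every list has a code.

Let $H_*(q)=|q|$. For two unknown functions $\xi,\chi:\mathbb R\to\mathbb R$ consider the system

$$\begin{aligned}
\ell_u\text{ is the concatenation of }\ell_{u'}\text{ and }\ell_{u''}\ &\Longrightarrow\ \chi(u)\le\chi(u')+\chi(u''),\\
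\alpha\le w(\ell_u)\ &\Longrightarrow\ \alpha\le\chi(u),\\
\ell_u=((i_z,H_*))\ &\Longrightarrow\ \xi(z)+\chi(u)\le0,\\
&\phantom{\Longrightarrow\ }\ \ \xi(z)\le0,
\end{aligned}\tag{5}$$

where $u,u',u'',\alpha,z$ range over $\mathbb R$.

The first and third hypotheses compare coded entries, so they are analytic. The second says that every rational sequence $(q_1,\dots,q_m)$, where $m$ is the length of $\ell_u$, has one of the following properties:

- $i_j=i_{j'}$ and $q_j\ne q_{j'}$ for some $j,j'$;
- some $r$-tuple of the pairs $(i_j,q_j)$ belongs to $B$;
- $\sum_jq_j'\ge\alpha$ for every rational sequence $(q'_j)$ with $q'_j>H_j(q_j)$ for all $j$.

So it is analytic as well.

Apply Lemma 5 to the first three lines of (5) and keep the fourth. We obtain finitely many inequalities $L_j\le0$, which we write in a common list of real variables. Replace them by the single inequality $\sum_js_j^2L_j\le0$, with new real variables $s_j$. Store the $\nu$-th unknown function as $\psi(\nu,\cdot,0,\dots,0)$, with $\xi$ in the first place. The result has the form (1). It defines a polynomial program in which $\psi(b_z)=\xi(z)$. All these steps are effective.

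We now prove ii) and iii). Let $\psi$ be dual feasible. By Lemma 5 a), the pair $(\xi,\chi)$ solves (5). For each $(i,H)$ choose a code $u$ of the one-term list $((i,H))$, and put $\phi(i,H)=\chi(u)$. By the first line of (5) and induction on the length, every list has a code $u$ with $\chi(u)\le\sum_j\phi(i_j,H_j)$. The second line then gives (4) for all lists.

Fix $z$. Lemma 4 b) and the third line of (5) provide an admissible labelling $\omega$ of $I$ with $|\omega(i_z)|\le-\xi(z)$. By Lemma 2 a), $\omega(i_z)\in S_z$. Thus

$$\psi(b_z)\le-q\quad\text{for some }q\in S_z.\tag{6}$$

In particular every $S_z$ is nonempty, which proves iii).

Conversely, suppose that all these sets are nonempty, and fix $z$ and $q\in S_z$. By Lemma 2 a) there is an admissible labelling $\omega$ of $I$ with $\omega(i_z)=q$. Define

$$\chi(u)=\sum_jH_j(\omega(i_j))\ \text{ for }\ell_u=((i_j,H_j))_j,\qquad \xi(z')=-|\omega(i_{z'})|.\tag{7}$$

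This pair solves (5). By Lemma 5 b) it extends to a dual feasible $\psi$, and $\psi(b_z)=-q$. Together with (6), this proves ii).

For i), we first show that any countable set of dual constraints has a solution with $\xi=0$. By Lemma 5 b), it suffices to satisfy a suitable countable set of instances of (5) with $\xi=0$. The lists occurring in these instances use a countable set $J$ of indices. Take the labelling of $J$ given by Lemma 2 b), extend it by $0$ to $I$, and define $\xi,\chi$ by (7). Then $\xi=0$. The second line of (5) holds for lists with indices in $J$, and the other lines hold everywhere, as required.

Let $W\ni b_z$ be an increasing union of finite dimensional subspaces $W_n$. Let $K$ be the convex cone generated by the pairs $(a_t,c_t)$. Choose a countable dense subset of each set $K\cap(W_n\times\mathbb R)$. The chosen points are nonnegative combinations of countably many of the $(a_t,c_t)$. Let $\psi$ satisfy the corresponding dual constraints, with $\psi(b_z)=0$. Then $\psi(y)\le\alpha$ at each chosen point $(y,\alpha)$. By continuity of $\psi$ on $W_n$, the same holds on all of $K\cap(W\times\mathbb R)$. Hence $\psi\le v$ on $W$.

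Finally, the fourth line of (5) shows that $(b_z,0)$ is itself one of the pairs $(a_t,c_t)$. So $\min(P_{b_z})=0=\psi(b_z)$, and $\psi|_W$ is the required subgradient. □

Call a polynomial program with $d\ge2$ *normalized* if $v(b_z)=0$ for all $z$. Theorem 1 gives a complete description of the finite gap functions of such programs.

**Corollary 1** *Let $\gamma:\mathbb R\to[0,+\infty)$ and $Z\subset\gamma^{-1}(0)$. The following are equivalent.*

i) *Some normalized polynomial program has gap $\gamma(z)$ at $b_z$ for every $z$, and has strong duality at $b_z$ exactly for $z\in Z$.*

ii) *The sets $Z$ and $\{(z,\alpha):\gamma(z)<\alpha\}$ are $\Sigma^2_1$.*

*Moreover, the sets of $z$ at which a normalized polynomial program has strong duality are exactly the $\Sigma^2_1$ subsets of $\mathbb R$.*

*Proof* For a normalized program, strong duality at $b_z$ says that some function $\psi$ satisfies (1) and $\psi(b_z)\ge0$. The gap is less than $\alpha$ if and only if some $\psi$ satisfies (1) and $\psi(b_z)>-\alpha$. Both are $\Sigma^2_1$ conditions.

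Under ii), apply Theorem 1 to the formula "$\gamma(z)<q$, or $q=0$ and $z\in Z$". For the last assertion take $\gamma=0$. □

**Corollary 2** *From any $\Sigma^2_1$ sentence $\Theta$ one can compute a polynomial program with $\min(P_{b_0})=0$ for which ZFC proves the following: strong duality holds at $b_0$ if $\Theta$ is true, and the gap equals $1$ if $\Theta$ is false.*

*Proof* Apply Theorem 1 to the formula "$q=1$, or $q=0$ and $\Theta$". □

*Remark 2* Every first order sentence is $\Sigma^2_1$, and so is its negation. Besides CH, the existence of a P-point ultrafilter on $\mathbb N$ is $\Sigma^2_1$. So is the existence of an algebra norm on the complex algebra $C[0,1]$ that is not equivalent to the uniform norm. Each of these asserts that there is a function, on objects coded by reals, with a first order property. Both are independent of ZFC if ZFC is consistent [5, 18]. By Corollary 2, each is equivalent to the absence of a gap in one linear program.

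*Example 2* By Kuratowski's theorem [13], for $n\in\mathbb N$ one has $2^{\aleph_0}\le\aleph_n$ if and only if there is a map $f$ from the $(n+1)$-element subsets of $\mathbb R$ to the finite subsets of $\mathbb R$ such that every $(n+2)$-element set $E$ contains a point $x\in f(E\setminus\{x\})$. Coding finite sets by reals turns this into a single $\Sigma^2_1$ formula in $n$. Apply Theorem 1 with $S_z=\{n\in\mathbb N:2^{\aleph_0}\le\aleph_n\}$. We obtain one polynomial program for which

$$\inf(P_{b_0})-\sup(AD_{b_0})=\begin{cases}n&\text{if }2^{\aleph_0}=\aleph_n,\ n\in\mathbb N,\\+\infty&\text{if there is no such }n.\end{cases}$$

The next consequence is a theorem of ZFC, with no independence involved.

**Corollary 3** *There is a normalized polynomial program for which zero gap and strong duality hold at $b_z$ for the same set of $z$, and this set is not projective.*

*Proof* Number the first order formulas recursively. Let $Z$ be the set of $z$ such that $(z)_0$ is the number of a formula $\varphi(x,a)$ and $\varphi(z,(z)_1)$ is false.

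Tarski's inductive clauses determine the truth value of every formula at every coded assignment. These clauses form a first order condition on a single function of two variables. Quantifying existentially over that function shows that $Z$ is $\Sigma^2_1$.

Suppose that $Z$ is projective. Then $Z=\{x:\varphi(x,a)\}$ for some $\varphi$ and some real $a$. Choose $z$ such that $(z)_0$ is the number of $\varphi$ and $(z)_1=a$. Then $z\in Z$ if and only if $z\notin Z$, a contradiction.

Now apply Theorem 1 to the formula "$q=1$, or $q=0$ and $z\in Z$". □

*Remark 3* Corollary 1 is an analogue, for duality, of the identification of Diophantine sets with recursively enumerable sets [15] and of Fagin's description of NP by existential second order logic [8]. Neither result is used here.

*Remark 4* The roles of the two problems may be exchanged. Problem $(AD_b)$ is an infinite linear problem of the kind studied in Section 5 of [14]. Its constraints are continuous for the product topology of $\mathbb R^{\mathbb R^d}$, and $(P_b)$ is its dual with finitely supported multipliers. The statements above about the gap therefore apply to this classical dual pair as well.

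## 4 Convex Problems in Banach Spaces

In this section $Y$ is an infinite dimensional separable Banach space. Choose a normalized basic sequence in $Y$ and index it as $(y_\alpha)_{\alpha\in\mathbb N^d}$. Define a linear map $\Lambda:\mathbb R^{[\mathbb R^d]}\to Y$ by

$$\Lambda e_u:=\sum_{\alpha}\frac{u^\alpha}{\alpha!}\,y_\alpha .$$

The map $u\mapsto\Lambda e_u$ is continuous. If $\Lambda(\sum_j\lambda_je_{u_j})=0$ with distinct $u_j$, then $\sum_j\lambda_jp(u_j)=0$ for every polynomial $p$, so all $\lambda_j$ vanish. Thus $\Lambda$ is injective.

Given a value function $v$ on $\mathbb R^{[\mathbb R^d]}$, put $h=v\circ\Lambda^{-1}$ on the range of $\Lambda$ and $h=+\infty$ elsewhere. Every linear functional on that range extends to $Y$. Hence

$$h^{\#\#}(\Lambda b)=v^{\#\#}(b),\qquad \partial h(\Lambda b)\ne\emptyset\iff\partial v(b)\ne\emptyset.\tag{8}$$

An extension may take any prescribed value at a given point outside the range. So at such points $h^{\#\#}=+\infty$ if the dual is feasible, and $h^{\#\#}=-\infty$ if it is not.

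### 4.1 Conic Problems in One Variable

For a convex cone $C\subset Y\times\mathbb R$ and $\bar y\in Y$ consider

$$(CP_{\bar y})\qquad\inf\ x\quad\text{subject to}\quad(\bar y,x)\in C,\ \ x\in\mathbb R.$$

Its perturbation function is $F(x,y)=x$ if $(\bar y+y,x)\in C$, and $F(x,y)=+\infty$ otherwise.

**Corollary 4** *For every polynomial program there is a $\sigma$-compact convex cone $C\subset Y\times\mathbb R$ such that, for all $b$, problems $(CP_{\Lambda b})$ and $(P_b)$ have the same primal value and the same algebraic dual value, and strong duality holds for both or for neither.*

*In particular, there is such a cone for which the set of $\bar y$ with strong duality and the set of $\bar y$ with zero gap are both non-projective.*

*Proof* Let $C$ be the convex cone generated by $(0,1)$ and the points $(\Lambda a_t,c_t)$, $t\in\mathbb R^k$. These points depend continuously on $t$, so $C$ is $\sigma$-compact. The value of $(CP_{\bar y})$ is $h(\bar y)$, and (8) gives the first assertion.

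For the second, use the program of Corollary 3. The map $z\mapsto\Lambda b_z$ is continuous, and continuous preimages of projective sets are projective. □

*Remark 5* Suppose that a condition on $\bar y$ is formed from $C$ and other Borel relations by finitely many quantifiers over numbers, points, sequences or continuous linear functionals. Then it defines a projective set. This covers (CQ) and the usual interiority and calmness conditions. By Corollary 4, no condition of this kind characterizes algebraic strong duality, or zero algebraic gap, even for one fixed cone.

The topological dual behaves differently. By the Hahn–Banach theorem, a continuous optimal multiplier exists exactly when $v_F(y)\ge v_F(0)-M\|y\|$ for some $M$ and all $y$.

### 4.2 The Algebraic Biconjugate

Remark 1 of [14] characterizes the equality $h^{\#\#}=h$ by lower semicontinuity for a topology whose dual is $Y'$. We show that this equality expresses every $\Sigma^2_1$ condition, even among functions whose finite dimensional restrictions are polyhedral.

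**Theorem 2** *Let $\Theta(p)$ be a $\Sigma^2_1$ formula with one real variable. From $\Theta$ one can construct a Borel function $(p,y)\mapsto h_p(y)$ on $\mathbb R\times Y$ with the following properties.*

i) *Each $h_p$ is proper, sublinear, and polyhedral on every finite dimensional subspace.*

ii) *If $\Theta(p)$ is true, then $h_p^{\#\#}=h_p$ and $\partial h_p(y)\neq\emptyset$ for all $y\in\operatorname{dom}h_p$.*

iii) *If $\Theta(p)$ is false, then $h_p^{\#\#}\equiv-\infty$.*

*Proof* Apply Lemma 2 with $\Phi(z,q):=\Theta(p)$. The variable $p$ is simply carried along into the formula $\theta$. We obtain sets $B_p$ whose definition is arithmetical jointly in $p$. The set $I$ has an admissible labelling for $B_p$ exactly when $\Theta(p)$ holds.

Let $(i^u,H^u)$ be the first term of the list coded by $u\in\mathbb R$. For a nonempty finite set $E\subset\mathbb R$, let $w_p(E)$ be the weight, with respect to $B_p$, of the list $((i^u,H^u))_{u\in E}$. Consider the packing program on all such sets $E$, and let $v_p$ be its value function.

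An admissible labelling $\omega$ of $I$ gives the solution $\phi(u)=H^u(\omega(i^u))$ of (2). Conversely, take a solution of (2) and choose one code for each pair $(i,H)$. This gives a solution of (4) for lists with distinct indices. By Lemma 4 a), system (2) is therefore solvable if and only if $\Theta(p)$ holds.

Transfer $v_p$ to a function $h_p$ on $Y$ by means of $\Lambda$, with $d=1$. Lemma 1, relation (8) and the observation following it give i), ii) and iii).

It remains to check measurability. The domain of $h_p$ consists of $0$ and the points $y=\sum_{j=1}^m\lambda_j\Lambda e_{u_j}$ with $u_1<\dots<u_m$ and $\lambda_j>0$. For fixed $m$, this parametrization is a continuous injection on a $\sigma$-compact set. So its image and its inverse are Borel. At such a point, $h_p(y)$ is the value of a finite linear program with a fixed matrix, right-hand side $\lambda$, and costs $-w_p(E)$ for $E\subset\{u_1,\dots,u_m\}$. This value is a Borel function of the right-hand side and the costs. Each $w_p(E)$ is a countable infimum of Borel functions of $(p,u_1,\dots,u_m)$. Hence $(p,y)\mapsto h_p(y)$ is Borel. □

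## 5 Conditions on Subspaces

Condition (CQ) can be tested on each line through the origin separately. Theorem 1 i) shows that solvability on all subspaces of countable dimension does not imply strong duality in general. We add two complements, both obtained by known methods.

The first shows that the cone in Corollary 4 cannot be taken closed: for closed data in Banach spaces, lines suffice. The proof is the usual convex series argument (see [19]).

**Proposition 1** *Let $X$ and $Y$ be Banach spaces. Let $F$ be proper, convex and lower semicontinuous on $X\times Y$, with $v_F(0)$ finite. Then $\partial v_F(0)\ne\emptyset$ if and only if*

$$\inf_{t>0}\frac{v_F(ty)-v_F(0)}{t}>-\infty\quad\text{for every }y\in Y.\tag{9}$$

*Proof* Necessity is immediate. For sufficiency, assume (9) and $v_F(0)=0$. Let $K$ be the closed convex cone generated by $\{1\}\times\operatorname{epi}F$. Let $\pi$ be the projection onto $Y\times\mathbb R$, and put $A=\pi(K)$.

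Every $(y,\alpha)\in A$ satisfies $v_F(ty)\le t\alpha$ for some $t>0$. Indeed, let $(\lambda,x,y,\alpha)\in K$. If $\lambda>0$, take $t=1/\lambda$. If $\lambda=0$, then $(x,y,\alpha)$ is a recession direction of $\operatorname{epi}F$, and $t=1$ works.

Let $Q$ be the image under $\pi$ of the part of $K$ in the unit ball. The gauge of $Q-Q$ is a seminorm on $A-A$, a space that contains $p=(0,-1)$. Suppose that $p$ lies in the closure of $A$ for this seminorm. Then $p+4^{-n}\pi(k_n)\in A$ for some $k_n\in K$ with $\|k_n\|\le1$. Put $(y,\alpha)=\pi(\sum_n2^{-n}k_n)$. Since $K$ is closed, $(y,\alpha)-2^{-n}\pi(k_n)\in A$. It follows that $(y,\alpha-2^n)\in A$ for all $n$, contrary to (9).

Hence some linear functional on $A-A$ is nonnegative on $A$ and equals $-1$ at $p$. An extension of it to $Y\times\mathbb R$ has the form $(y,\alpha)\mapsto\alpha-\psi(y)$. As $A$ contains the strict epigraph of $v_F$, we get $\psi\in\partial v_F(0)$. □

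For arbitrary convex functions, the existence of any sufficient dimension is a large cardinal axiom. Following Bagaria and Magidor [1], call an uncountable cardinal $\lambda$ *$\omega_1$-strongly compact* if every $\lambda$-complete filter extends to a countably complete ultrafilter. The argument below parallels the one for homomorphisms into $\mathbb Z$ discussed in [1].

**Proposition 2** *The following are equivalent.*

i) *There is an infinite cardinal $\kappa$ with this property: a proper convex function $h$ on any real vector space, with $h(0)=0$, has a subgradient at $0$ whenever all its restrictions to subspaces of dimension at most $\kappa$ have one.*

ii) *There is an $\omega_1$-strongly compact cardinal.*

*Proof* Let $\kappa$ be $\omega_1$-strongly compact. Suppose that a subgradient $\psi_W$ is given on each subspace $W$ of dimension at most $\kappa$. On the set of these subspaces, the sets $\{W':W'\supset W\}$ generate a $\kappa$-complete filter. Extend it to a countably complete ultrafilter. Every real function has a finite limit along this ultrafilter. So $\psi(y):=\lim_W\psi_W(y)$ is a linear functional, and $\psi\le h$.

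Conversely, assume i), and let $\lambda$ be the successor of $\kappa+2^{\aleph_0}$. Given a $\lambda$-complete filter $\mathcal F$ on a set $T$, define $h(y)=\inf_{E\in\mathcal F}\sup_{t\in E}y(t)$ on $\mathbb R^T$. By countable completeness, $\{t:y(t)\le h(y)\}\in\mathcal F$ for every $y$. In particular $h$ is proper, and it is sublinear. A subspace of dimension at most $\kappa$ has fewer than $\lambda$ elements, so evaluation at some $t$ minorizes $h$ on it.

By i) there is a linear functional $\psi\le h$. It is positive, and $\mu(E):=\psi(1_E)$ equals $1$ on $\mathcal F$. Every positive linear functional on $\mathbb R^{\mathbb N}$ is a finite combination of coordinates ([2], Lemma 2.1; this is property (Q) of [14]). Apply this to functions that are constant on the pieces of a countable partition of $T$. We find that $\mu$ is countably additive and admits no infinite disjoint family of sets of positive measure. So $\mu$ has an atom $E_0$, and $\{E:\mu(E\cap E_0)>0\}$ is a countably complete ultrafilter extending $\mathcal F$. □

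## 6 Conclusion

Under (CQ), or for closed data in Banach spaces, algebraic strong duality can be verified along lines. Without such hypotheses it has the full strength of existential second order logic over the real numbers. This already happens for linear programs described by finitely many integers, and for conic problems in one variable with a $\sigma$-compact cone. For these problems the gap can depend on the size of the continuum, and no projective constraint qualification is exact. We do not know whether the same universality holds for programs with at most two nonzero entries in each column.
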